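\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1}\par\smallskip\noindent}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE Missing covariates can remove the curse of dimensionality in classification on convex sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrulefill

\noindent\textbf{Abstract}\\
Two classes are uniformly distributed on unknown convex bodies in $\R^d$. With complete data, exponentially many observations are needed to approach the Bayes error, even for nearly round bodies. We show that if each covariate is missing with a fixed positive probability, in the data and in the observation to be classified, then a quasi-polynomial number suffices to approach the corresponding Bayes error for such bodies. More generally, we introduce a boundary index $A$, which is $0$ for hyper-rectangles and $O(\sqrt{\log d})$ for balls. For standardized bodies of index at most $A$, where $1\le A\le\sqrt d$, the logarithm of the required sample size is $A^2$ up to powers of $\log d$. The upper bound follows from an entropy estimate for randomly erased log-concave distributions. It allows further entries to be missing at random by an unknown mechanism.

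\noindent\hrulefill

\section{Introduction}

Let $Y\in\{0,1\}$ be a class label with $P\{Y=1\}=p$. Given $Y=y$, let the covariate vector $X$ be uniform on an unknown convex body $\C_y\subset\R^d$. Only the covariates in a random set $S\subset\{1,\dots,d\}$ are recorded, so a classifier is a function $\phi(S,X_S)$, and its error is $L(\phi)=P\{\phi(S,X_S)\ne Y\}$. Write $f_\C$ for the uniform density on $\C$, and $f_S$ for the marginal of a density $f$ on the coordinates in $S$. If the covariates are missing at random, by a mechanism that does not involve $Y$, the error is smallest for
\begin{equation}\label{bayes}
\phi_B(S,x_S)=I\{p\,f_{\C_1,S}(x_S)>(1-p)f_{\C_0,S}(x_S)\};
\end{equation}
see Mojirsheibani and Montazeri (2007). A rule $\phi_n$ built from $n$ independent copies of $(S,X_S,Y)$ has \emph{excess error} $E\,L(\phi_n)-L(\phi_B)$.

Devroye et al.\ (1996) treat hyper-rectangles with complete data. Demirdjian and Mojirsheibani (2018) pass to general convex sets, allow one block of covariates to be missing, and study the strong consistency of a rule that takes one convex hull for each class and pattern. They model an incomplete observation as uniform on a projection of $\C_y$, whereas here it is obtained by deleting entries of $X$. Their work leaves open how large the sample has to be, and how missing covariates affect its size.

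One would expect the answer to be discouraging. Estimating a convex body from complete data already takes exponentially many points (Kur et al.\ (2019), improving on Goyal and Rademacher (2009)). When covariates are lost independently there are also exponentially many patterns. We show that the problem can nevertheless become far easier than it is with complete data.

Let $\mu$ be Lebesgue measure, let $\mathbf n$ be the outer unit normal, and let $e_1,\dots,e_d$ be the coordinate vectors. Define the \emph{index} of a convex body by the surface integral
\begin{equation}\label{index}
A(\C)=\frac1{\mu(\C)}\int_{\partial\C}\|\mathbf n\|_\infty\,I\{\mathbf n\ne\pm e_1,\dots,\pm e_d\}.
\end{equation}
Let $\mathcal K(d,A)$ consist of the bodies with $A(\C)\le A$ whose uniform law is standardized, in the sense that $|EX_i|\le1$, $\Var X_i\ge1/d$ and $\Cov X\preceq\Id$. Hyper-rectangles have index $0$, and the simplex $\{x\ge0:\sum x_i\le d\}$ has index $1$. A uniform unit vector satisfies
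\begin{equation}\label{maxcoord}
E\|\mathbf n\|_\infty\le\sqrt{2\log(2d)/d}.
\end{equation}
Hence the ball of radius $\sqrt d$ has index $O(\sqrt{\log d})$. So do most rotations of any body whose ratio of surface area to volume is $O(\sqrt d)$.

Suppose that each covariate is missing independently with probability $\alpha$. Let $n^*$ be the smallest sample size at which some rule has excess error at most $\epsilon$ for all $p$ and all $\C_0,\C_1\in\mathcal K(d,A)$. Throughout, $c$ and $K$ are positive absolute constants whose values may change. For $\epsilon<1/60$, large $d$ and $K\log d\le A\le\sqrt d$, we prove that
\begin{align}
\log n^*&\ge d/10 &&\text{if }\alpha=0,\label{main0}\\
\frac{cA^2}{\log^2d}\le\log n^*&\le\frac{KA^2\log^{17}(d/\epsilon)}{\epsilon^2\alpha^5}&&\text{if }0<\alpha\le1/2.\label{main1}
\end{align}
For bodies of polylogarithmic index, the loss of one percent of the entries therefore lowers the sample size from exponential to quasi-polynomial. At that sample size there is typically no complete case, and no pattern occurs twice.

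The Bayes errors in (\ref{main0}) and (\ref{main1}) are different, so the two statements do not conflict. A convex body has exponentially many degrees of freedom that matter for a complete observation. What (\ref{main1}) says is that very few of them still matter once a random fraction of the observation has been deleted. The randomness is essential, since a fixed set of $d/2$ coordinates can carry an arbitrary convex body of that dimension.

Earlier finite-sample results for prediction with missing values impose structure on the predictor. It is linear in Hazan et al.\ (2015), Ayme et al.\ (2022) and Reyero Lobo et al.\ (2024), and it has a low-order decomposition in Sell et al.\ (2023). Here the structure is derived from convexity. Arnese and Lacker (2026) show that typical low-dimensional coordinate marginals of a log-concave law are close to products. Our marginals have dimension proportional to $d$ and can be far from products. Bizeul and Klartag (2025) study Lipschitz regression under log-concave designs with subexponential samples, and Gatmiry et al.\ (2024) use high-order smoothness of posterior means to learn Gaussian mixtures. We use smoothness of the latter kind, and prove a version of it for deleted coordinates. Other borrowed tools are credited where they appear.

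Section 2 proves the entropy estimate on which the upper bound rests. Section 3 treats complete data and proves (\ref{main0}). Section 4 constructs the classifier and proves both sides of (\ref{main1}).

\section{Estimation}

In this section we show that the law of an incomplete observation can be approximated from a short list. Fix $d\ge2$, $\alpha\in(0,1)$, $\epsilon\in(0,1/2)$, numbers $M,\rho\ge1$, and a hyper-rectangle $\mathcal R=\prod\mathcal R_i\subset[-\rho,\rho]^d$. Let $\F$ be the set of densities that have covariance at most $\Id$ and are proportional to $e^{-V}I_{\mathcal R}$, where $V:\R^d\to\R$ is convex and $M$-Lipschitz for the $\ell_1$ norm. We measure distance by
\[
\Delta_\alpha(f,f')=\sum_S(1-\alpha)^{|S|}\alpha^{d-|S|}\|f_S-f'_S\|_1 .
\]
The symbol $|\cdot|$ denotes the Euclidean norm of a vector or tensor, $\|\cdot\|_{op}$ the operator norm, and $G$ a standard Gaussian vector independent of everything else. Put
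\[
\ell=\lceil K_0\log(dM\rho/\epsilon)\rceil,\qquad\theta=\frac1{8\ell},\qquad\sigma=\frac\theta M,\qquad h=\frac{\epsilon\sigma}{d^2}.
\]
The absolute constant $K_0$ is chosen so large that $2^{-\ell/2}\le\epsilon/(5d^2)$ and $(2\rho+2)/h+1\le2^{\ell/2}$. Divide each $\mathcal R_i$ into at most $2^{\ell/2}$ intervals of length at most $h$, called \emph{cells}.

For $X\sim f\in\F$ we consider two observations. The first is $W=X+\sigma G$, which is only a device of the proof. The second is $Z=(Z_1,\dots,Z_d)$. Independently for each $i$, the entry $Z_i$ is a blank with probability $\alpha$, and is otherwise the cell containing $X_i$. We shall show that conditional expectations given $(W,Z)$ are smooth to high order in both arguments, and that there are few functions with this much smoothness.

A possible value $z$ of $Z$ is called a \emph{record}. Its support is the set of non-blank coordinates, $\#z$ is the size of its support, and $[z]\subset\mathcal R$ is the set of points compatible with it. We write $z\cup\xi$ for the union of records with disjoint supports, $\xi'\subset\xi$ for a sub-record, and $z\setminus B$ for $z$ with the coordinates in $B$ made blank. Let $\nu_{w,z}$ be the law of $X$ given $W=w$ and $X\in[z]$. Its density is proportional to
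\begin{equation}\label{post}
\exp\{-V(x)-|x-w|^2/(2\sigma^2)\}\,I_{[z]}(x).
\end{equation}

The first lemma says that (\ref{post}) satisfies the Efron--Stein inequality almost as well as a product measure does. Ascolani et al.\ (2024) prove a related entropy inequality for potentials with bounded second derivatives. We use the $L^2$ method, as in Barthe and Cordero-Erausquin (2013), and need a bound on first derivatives only.

\begin{lemma}\label{gap}
For all $w,z$ and every bounded function $F$, under $\nu_{w,z}$,
\[
\Var F\le(1+\theta)^2\sum_{i=1}^dE\Var(F\mid X_{-i}).
\]
\end{lemma}

\pf{Lemma \ref{gap}}
Both sides are continuous in total variation. After mollifying $V$ and replacing the interval constraints by smooth convex penalties, we may assume that the density is $e^{-U}$ on $\R^d$. Here $U=V+\sum_i\chi_i(x_i)$ is smooth, $V$ is convex, $|V_i|\le M$ and $\chi_i''\ge\sigma^{-2}$. In this proof subscripts on $U$, $V$ and $u$ denote derivatives.

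For $u\in C_c^\infty$ put $\mathcal L_iu=u_{ii}-U_iu_i$, $\mathcal L=\sum_i\mathcal L_i$ and $b_i^2=E[u_{ii}^2+\chi_i''u_i^2]$. Bochner's identity, in $d$ variables and in one variable, gives
\[
E(\mathcal Lu)^2=E|\nabla^2u|^2+E\langle\nabla^2U\nabla u,\nabla u\rangle\ge\sum_ib_i^2,
\qquad E(\mathcal L_iu)^2=b_i^2+EV_{ii}u_i^2 .
\]
Integrating by parts in $x_i$ and using $\|u_i\|_2\le\sigma b_i$, we get
\[
EV_{ii}u_i^2=-E[V_iu_i(u_{ii}+\mathcal L_iu)]\le\theta b_i(b_i+\|\mathcal L_iu\|_2).
\]
Therefore $\|\mathcal L_iu\|_2\le(1+\theta)b_i$. Since $E[\mathcal L_iu\mid X_{-i}]=0$,
\[
E[F\mathcal Lu]=\sum_iE\big[(F-E[F\mid X_{-i}])\mathcal L_iu\big]\le(1+\theta)\Big(\sum_iE\Var(F\mid X_{-i})\Big)^{1/2}\|\mathcal Lu\|_2 .
\]
The functions $\mathcal Lu$ are dense among the mean-zero functions in $L^2$ (Cordero-Erausquin et al.\ (2004); Barthe and Cordero-Erausquin (2013)), and the lemma follows.\done

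We next compare the one-dimensional conditional laws with a law that does not depend on $f$. Given $w$, let $\gamma_i$ be $N(w_i,\sigma^2)$ conditioned on $\mathcal R_i$, and let $w_i^0$ be the point of $\mathcal R_i$ nearest to $w_i$. Under $\gamma_i$, the variable $|x_i-w_i^0|/\sigma$ is stochastically smaller than $|G_1|$. It follows that, when $z_i$ is blank, the law of $X_i$ given $X_{-i}$ under $\nu_{w,z}$ has a density with respect to $\gamma_i$ that lies between $\frac12e^{-M|x_i-w_i^0|}$ and $2e^{M|x_i-w_i^0|}$.

Call a cell \emph{central} if it lies in $[w_i^0-1/M,w_i^0+1/M]$. Every other cell is at distance at least $1/(2M)$ from $w_i^0$. Thus, whenever $z_i$ is blank,
\begin{equation}\label{env}
\begin{gathered}
\gamma_i(a)/6\le\nu_{w,z}\{X_i\in a\}\le6\gamma_i(a)\quad\text{for each central cell }a,\\
\nu_{w,z}\{X_i\text{ is in no central cell}\}\le2E\big[e^{\theta|G_1|};|G_1|\ge1/(2\theta)\big]\le4e^{-8\ell^2}.
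\end{gathered}
\end{equation}
A record $\xi$ is central if all its cells are. Its weight is $\gamma(\xi)=\prod\gamma_i(\xi_i)$, the product being over its support. For a function $u$ of records, and $\xi$ with support disjoint from that of $z$, define
\[
D_\xi u(z)=\sum_{\xi'\subset\xi}(-1)^{\#\xi-\#\xi'}u(z\cup\xi').
\]

\begin{lemma}\label{diff}
Fix $w$, let $|g|\le1$, and put $u(z)=\int g\,d\nu_{w,z}$. For every record $z$ and every $j\ge0$,
\[
\sum_\xi\gamma(\xi)\,(D_\xi u(z))^2\le12^jj!,
\]
where the sum is over central records with $\#\xi=j$ and support disjoint from that of $z$.
\end{lemma}

\pf{Lemma \ref{diff}}
Write $\nu_z=\nu_{w,z}$. We have $D_\xi u(z)=\int g\,H_{z,\xi}\,d\nu_z$, where
\[
H_{z,\xi}=\sum_{\xi'\subset\xi}(-1)^{\#\xi-\#\xi'}\frac{I_{[\xi']}}{\nu_z([\xi'])}.
\]
By duality it is enough to prove that, for all real coefficients $b_\xi$, the function $F=\sum_\xi\gamma(\xi)b_\xi H_{z,\xi}$ satisfies
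\begin{equation}\label{dual}
\int F^2d\nu_z\le12^jj!\sum_\xi\gamma(\xi)b_\xi^2 .
\end{equation}
We use induction on $j$, for all $z$ at once. The case $j=0$ is trivial. For $j\ge1$ the function $F$ has mean zero. Let $(i,a)$ be the record whose only entry is the cell $a$ in coordinate $i$. The terms of $F$ in which $\xi'$ involves coordinate $i$ add up to
\[
F_i=\sum_{a\text{ central}}\frac{\gamma_i(a)I\{x_i\in a\}}{\nu_z\{X_i\in a\}}\,F_{i,a},\qquad
F_{i,a}=\sum_{\#\zeta=j-1}\gamma(\zeta)\,b_{\zeta\cup(i,a)}\,H_{z\cup(i,a),\zeta},
\]
with $F_i=0$ if $z_i$ is not blank. Since $F-F_i$ does not depend on $x_i$, Lemma \ref{gap} and (\ref{env}) give
\[
\int F^2d\nu_z\le2\sum_i\int F_i^2d\nu_z
=2\sum_{i,a}\frac{\gamma_i(a)^2}{\nu_z\{X_i\in a\}}\int F_{i,a}^2\,d\nu_{z\cup(i,a)}
\le12\sum_{i,a}\gamma_i(a)\int F_{i,a}^2\,d\nu_{z\cup(i,a)} .
\]
Apply the induction hypothesis to each $F_{i,a}$. Every $\xi$ can be written as $\zeta\cup(i,a)$ in exactly $j$ ways, which proves (\ref{dual}).\done

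The next lemma says that a function of small total influence can be detected from a few coordinates. Its proof uses the comparison of up and down walks of Kaufman and Oppenheim (2020) and Alev and Lau (2020). The resulting monotonicity is a discrete counterpart of that of Klartag and Putterman (2023).

\begin{lemma}\label{low}
Fix $f\in\F$, $w$, an integer $1\le s\le d$ and an integer $\lambda\ge1$, and put $m=\min\{4\lambda,s\}$. Let $v$ be a function of $(Z_1,\dots,Z_s)$. Then, conditionally on $W=w$,
\[
Ev^2\le\frac1\lambda\,\mathcal E(v)+d^{4\lambda}\max_{J\subset\{1,\dots,s\},\,|J|=m}E\big(E[v\mid Z_J]\big)^2,
\]
where $\mathcal E(v)=\sum_{i\le s}E\Var(v\mid Z_j,\ j\le s,\ j\ne i)$.
\end{lemma}

\pf{Lemma \ref{low}}
Put $\delta=(1+\theta)^2-1\le3/(8\ell)$. Given $Z_J$, the remaining $Z_i$ are conditionally independent given $X$, and $Z_i$ depends on $X$ only through $X_i$. Decompose the variance according to $X$ and apply Lemma \ref{gap} to $\sum_iE[\psi_i(Z_i)\mid X_i]$. For all functions $\psi_i$ this gives
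\begin{equation}\label{si}
\Var\Big(\sum_{i\notin J}\psi_i(Z_i)\Bigm|Z_J\Big)\le(1+\delta)\sum_{i\notin J}\Var(\psi_i(Z_i)\mid Z_J).
\end{equation}
Let $v_J=E[v\mid Z_J]$, and let $N_k$ be the average of $Ev_J^2$ over the $k$-subsets of $\{1,\dots,s\}$. When $N_k>0$, put $r_k=k(1-N_{k-1}/N_k)$. In particular $r_s=\mathcal E(v)/Ev^2$.

For $1\le k<s$ and $|J|=k+1$ let $\bar v_J=(k+1)^{-1}\sum_{i\in J}v_{J\setminus i}$, and let $\bar N$ be the average of $E\bar v_J^2$. The average of $Ev_J\bar v_J$ is $N_k$, so $N_k^2\le N_{k+1}\bar N$. The cross terms in $\bar N$ have the form
\[
Ev_{B\cup i}v_{B\cup j}=Ev_B^2+E\Cov(v_{B\cup i},v_{B\cup j}\mid Z_B),\qquad|B|=k-1,\quad i\ne j.
\]
By (\ref{si}) their average is at most $N_{k-1}+\delta(N_k-N_{k-1})/(s-k)$. Hence
\[
\bar N\le N_k-\frac k{k+1}\Big(1-\frac\delta{s-k}\Big)(N_k-N_{k-1}),
\]
and therefore $r_{k+1}\ge(1-\delta/(s-k))\,r_k$ whenever $N_k>0$.

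The lemma is trivial unless $Ev^2>0$, $r_s<\lambda$ and $s>4\lambda$. The product of the factors $1-\delta/(s-k)$ is at least $1-\delta(1+\log d)\ge1/2$. Downward induction then gives $r_k\le2\lambda$ and
\[
N_{k-1}\ge(1-2\lambda/k)N_k\ge e^{-4\lambda/k}N_k>0\qquad(4\lambda<k\le s).
\]
Thus $N_m\ge d^{-4\lambda}Ev^2$.\done

We turn to the dependence on $w$. Let $\mathcal A$ be the set of smooth functions $u:\R^d\to\R$ with $|\nabla^ju|\le(j+1)!\,\sigma^{-j}$ everywhere, for every $j\ge0$. The following lemma is a standard consequence of the Poincar\'e inequality. Derivative tensors of this kind also occur in recent work on the Kannan--Lov\'asz--Simonovits conjecture; see Li and Zadik (2026).

\begin{lemma}\label{deriv}
Let $X$ have a compactly supported log-concave density, and let $W=X+\sigma G$. For bounded $g$,
\begin{equation}\label{appell}
\big|\nabla_w^jE[g(X)\mid W=w]\big|^2\le(j!\,\sigma^{-j})^2\,E[g(X)^2\mid W=w].
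\end{equation}
If $|\nabla_w^j\psi(x,w)|\le j!\,\sigma^{-j}$ for all $x,w$ and $j\ge0$, then $w\mapsto E[\psi(X,w)\mid W=w]$ belongs to $\mathcal A$.
\end{lemma}

\pf{Lemma \ref{deriv}}
Work under the law of $X$ given $W=w$. By Brascamp and Lieb (1976) it satisfies $\Var F\le\sigma^2E|\nabla F|^2$. Let $H_j(x)$ be the $j$th derivative in $t$, at $t=0$, of $e^{\langle t,x\rangle/\sigma^2}/Ee^{\langle t,X\rangle/\sigma^2}$. The derivative in (\ref{appell}) equals $E[gH_j]$. For $j\ge1$ we have $EH_j=0$. For a symmetric tensor $b$ with slices $b_i$ we have $\partial_{x_i}\langle b,H_j\rangle=j\sigma^{-2}\langle b_i,H_{j-1}\rangle$. Induction gives $\|\langle b,H_j\rangle\|_2\le j!\,\sigma^{-j}|b|$, and (\ref{appell}) follows by duality.

Summing over components extends (\ref{appell}) to tensor-valued $g$. Leibniz's rule then bounds the $j$th derivative in the second assertion by $\sum_i\binom ji\,i!\,(j-i)!\,\sigma^{-j}=(j+1)!\,\sigma^{-j}$.\done

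To count the functions in $\mathcal A$ we represent $W$ as an image of a Gaussian vector. We need the following published result (Klartag and Lehec (2022), combined with Klartag (2023); see also Klartag and Lehec (2024)). If $X$ is log-concave in $\R^d$ with mean zero and identity covariance, then
\begin{equation}\label{KL}
P\{\|\Cov(X\mid rX+G)\|_{op}\ge2\}\le e^{-c/r^2}\qquad\text{for }0<r\le c/\log d .
\end{equation}
The map below is the heat-flow map of Kim and Milman (2012). Mikulincer and Shenfeld (2024) use covariance bounds in the same way for the Brownian transport map.

\begin{lemma}\label{flow}
Let $W$ have a log-concave density on $\R^d$ with $\Cov W\preceq2\Id$, and let $0<\beta\le1/d$. There is a $C^1$ map $\Phi:\R^d\to\R^d$ such that $\|\nabla\Phi\|_{op}\le2/\beta$ everywhere,
\[
P\{\|\nabla\Phi(G)\|_{op}>K\log(1/\beta)\}\le\beta^4,
\]
and $|EF(\Phi(G))-EF(W)|\le3\beta\sqrt d$ for every $1$-Lipschitz $F$ with values in $[0,1]$.
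\end{lemma}

\pf{Lemma \ref{flow}}
Write $W=EW+(\Cov W)^{1/2}X$. Let $p_r$ be the density of $rX+G$, and let $a_r(t)$ and $\Sigma_r(t)$ be the mean and covariance of $X$ given $rX+G=t$. Then $\partial_rp_r+\operatorname{div}(p_ra_r)=0$ and $\nabla a_r=r\Sigma_r$. By the Brascamp--Lieb inequality, $\Sigma_r\preceq r^{-2}\Id$. The flow defined for $\beta\le r\le1/\beta$ by $\partial_rT_r=a_r(T_r)$, with $T_\beta$ the identity, therefore exists and carries $p_\beta$ to $p_r$. Put $\Phi_0=\beta T_{1/\beta}$ and $\Phi=EW+(\Cov W)^{1/2}\Phi_0$.

By Jensen's inequality, $p_\beta$ is at least $e^{-\beta^2d/2}$ times the standard Gaussian density. So the Gaussian density is at most $2p_\beta$, and the two laws are within $\beta$ in total variation. Since $\Phi_0$ carries $p_\beta$ to the law of $X+\beta G$, the last assertion follows.

Gronwall's inequality gives
\[
\|\nabla\Phi_0\|_{op}\le\beta\exp\int_\beta^{1/\beta}r\|\Sigma_r(T_r)\|_{op}\,dr\le1/\beta .
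\]
Let $r_0=c_1/\log(1/\beta)$, where $c_1$ is a small absolute constant. If $r_0\le\beta$ there is nothing more to prove. Otherwise bound the integrand by $1/r$ for $r\ge r_0$, and by $2r+\beta^{-1}I\{\|\Sigma_r(T_r)\|_{op}\ge2\}$ for $r\le r_0$. By (\ref{KL}) and Markov's inequality, the integral over $[\beta,r_0]$ exceeds $2$ with Gaussian probability at most $2\beta^{-1}e^{-c/r_0^2}\le\beta^4$. Outside this event $\|\nabla\Phi_0\|_{op}\le e^2/r_0$.\done

\begin{lemma}\label{analytic}
Let $W$ be as in Lemma \ref{flow} and let $0<\eta<1/2$. The set $\mathcal A$ can be divided into at most $\exp\exp\{K\sigma^{-2}\log^5(d/(\sigma\eta))\}$ groups so that $E|u(W)-\tilde u(W)|\le\eta$ for $u,\tilde u$ in the same group.
\end{lemma}

\pf{Lemma \ref{analytic}}
Apply Lemma \ref{flow} with $\beta=\eta\sigma/(24d)$, and let $\Lambda=K\log(1/\beta)\ge1$ be the bound obtained there. Put $k=\lceil\log_2(8/\eta)\rceil$, $b=(k+1)/\sigma$ and $q=\lceil4\Lambda^2b^2\rceil$. Then $|\nabla^ju|\le b^j$ for $u\in\mathcal A$ and $j\le k$.

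Let $\Pi$ be the projection onto polynomials of degree at most $q$ in Gaussian $L^2$. The Hermite expansion gives $\|F\|_2^2\le\|\Pi F\|_2^2+q^{-1}\|\nabla F\|_2^2$. Let $v=u-\tilde u$ and $t_j=(2b)^{-2j}E|\nabla^jv(\Phi(G))|^2$. Apply the last inequality to each component of $(\nabla^jv)\circ\Phi$. For $j<k$ we obtain
\[
t_j\le(2b)^{-2j}\|\Pi[(\nabla^jv)\circ\Phi]\|_2^2+t_{j+1}+4^{1-j}\beta^2,
\]
where the last term accounts for the event $\|\nabla\Phi\|_{op}>\Lambda$. Also $t_k\le4^{1-k}$. Consequently
\[
t_0\le|\tau(u)-\tau(\tilde u)|^2+6\beta^2+4^{1-k},\qquad\tau(u)=\big((2b)^{-j}\Pi[(\nabla^ju)\circ\Phi]\big)_{j<k}.
\]
The vectors $\tau(u)$ lie in a ball of radius $2$ in a Hilbert space of dimension at most $kd^k(d+1)^q$. Divide this ball into sets of diameter $\eta/4$. The usual volume bound gives the stated number of groups, and within a group $t_0\le\eta^2/4$. Finally, $\sigma|v|/4$ is $1$-Lipschitz with values in $[0,1]$, so $E|v(W)|\le\eta/2+12\beta\sqrt d/\sigma\le\eta$.\done

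The two kinds of smoothness can now be combined. Put
\[
U=(W_1,\dots,W_d,Z_1,\dots,Z_d),\qquad Q=M^2\ell^{17}/\alpha^5 .
\]

\begin{lemma}\label{net}
Fix $f'\in\F$ and $0\le i<2d$. The functions $E_f[g(X)\mid U_1,\dots,U_i]$, with $f\in\F$ and $0\le g\le1$, can be divided into at most $\exp\exp(KQ)$ groups, each of diameter at most $3\cdot2^{-\ell}$ in $L^1$ of the law of $U$ under $f'$.
\end{lemma}

\pf{Lemma \ref{net}}
Write $E'$ for expectation under $f'$. Under $f'$ the vector $W$ satisfies the hypotheses of Lemma \ref{flow}. If $i\le d$, apply Lemma \ref{deriv} to the log-concave vector $(X_1,\dots,X_i)$ and the function $E_f[g\mid X_1,\dots,X_i]$. It shows that our functions belong to $\mathcal A$, and Lemma \ref{analytic} finishes the proof.

Now let $i=d+s$ with $s\ge1$. For the rest of the proof all records, including $Z$, are restricted to the first $s$ coordinates. The functions to be grouped are $u(w,z)=\int g\,d\nu_{w,z}$. Put $\lambda=\lceil288\ell^2/\alpha\rceil$ and $m=\min\{4\lambda,s\}$. Attach to $u$ the \emph{coefficients}
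\begin{equation}\label{coef}
w\longmapsto E'\big[u(w,(Z\setminus B)\cup\xi')\,I\{Z_J=z_J\}\mid W=w\big].
\end{equation}
Here $|B|\le\ell$, $\xi'$ is any record supported in $B$, $|J|=m$, and $z_J$ is any possible value of $Z_J$. There are at most $e^{K\lambda\ell}$ coefficients. For each $z$, (\ref{appell}) applied to $f$ conditioned on $[z]$ gives $|\nabla_w^ju(w,z)|\le j!\,\sigma^{-j}$. By the second part of Lemma \ref{deriv}, every coefficient belongs to $\mathcal A$.

Let $u,\tilde u$ be two of our functions. Let $\Omega(w)$ be the sum of the absolute differences of their coefficients at $w$. We claim that
\begin{equation}\label{claim}
E'[(u-\tilde u)^2\mid W=w]\le5\cdot4^{-\ell}+e^{K\lambda\ell}\,\Omega(w).
\end{equation}
Fix $w$, condition on $W=w$, and put $v=u(w,\cdot)-\tilde u(w,\cdot)$. For a central record $\xi$ with support $B$ let $v_\xi(z)=D_\xi v(z\setminus B)$, so that $|v_\xi|\le2^{\#\xi}$. Define
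\[
t_j=\sum_{\xi\text{ central},\ \#\xi=j}\gamma(\xi)\,E'v_\xi(Z)^2 .
\]
The left side of (\ref{claim}) is $t_0$. The event that $Z$ is blank on $B$ has probability $\alpha^{|B|}$ and is independent of $Z\setminus B$. Lemma \ref{diff} holds at every record, with weights that do not depend on the density. We may therefore apply it to $u$ and $\tilde u$ and average under $f'$, which gives
\begin{equation}\label{top}
t_\ell\le4\,\alpha^{-\ell}\,12^\ell\,\ell!\,.
\end{equation}

Let $\#\xi=j<\ell$ and $k\notin B$. The difference $v_\xi(Z)-v_\xi(Z\setminus\{k\})$ is zero when $Z_k$ is blank. When $Z_k$ is a central cell $a$ it equals $v_{\xi\cup(k,a)}(Z)$, a function that does not depend on $Z_k$. Hence (\ref{env}), for $f'$, gives
\[
\mathcal E(v_\xi)\le6\sum_{k\notin B}\ \sum_{a\text{ central}}\gamma_k(a)\,E'v_{\xi\cup(k,a)}^2+d\,4^{j+2}e^{-8\ell^2}.
\]
For $|J|=m$ we also have
\[
E'\big(E'[v_\xi\mid Z_J]\big)^2\le2^j\sum_{z_J}\big|E'[v_\xi I\{Z_J=z_J\}]\big|\le2^j\,\Omega(w).
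\]
Apply Lemma \ref{low} to each $v_\xi$ and sum with the weights $\gamma(\xi)$, whose total is at most $d^j$. The result is
\[
t_j\le\frac{6\ell}\lambda\,t_{j+1}+4(4d)^\ell e^{-8\ell^2}+d^{4\lambda}(2d)^\ell\,\Omega(w)\qquad(0\le j<\ell).
\]
Iterate this inequality. By (\ref{top}), $(6\ell/\lambda)^\ell t_\ell\le4(72\ell^2/(\alpha\lambda))^\ell\le4\cdot4^{-\ell}$. Since $4d\le e^\ell$, the middle terms add up to at most $4^{-\ell}$. This proves (\ref{claim}).

Apply Lemma \ref{analytic} to every coefficient with $\eta=e^{-K_1\lambda\ell}$, and take the common refinement of the partitions. If $K_1$ is a large enough constant, (\ref{claim}) gives $E'(u-\tilde u)^2\le6\cdot4^{-\ell}$ within each group. Since $\sigma^{-2}=64M^2\ell^2$ and $\lambda\ell\le K\ell^3/\alpha$, there are at most $\exp\exp(KQ)$ groups.\done

It remains to assemble a joint law from its conditional laws. Lemma \ref{net} requires a reference density in $\F$, and a product of approximate conditional densities need not come from $\F$. We get around this by discarding a little mass at each step, so that the errors add up and are not amplified.

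\begin{lemma}\label{chain}
Let $\mathcal P$ be a family of probability densities on a product of $k$ measure spaces. For $P\in\mathcal P$ let $P_i$ be the density of the first $i$ coordinates, and let $\kappa_i^P$ be the conditional density of the $i$th coordinate given the earlier ones. Suppose that for each $i$ and each $P'\in\mathcal P$, the family $\mathcal P$ can be divided into at most $N$ groups within which
\[
\int P'_{i-1}\,\|\kappa_i^P-\kappa_i^{\tilde P}\|_1\le\eta .
\]
Then $\mathcal P$ is covered by $N^k$ balls in $L^1$ of radius $2k^2\eta$.
\end{lemma}

\pf{Lemma \ref{chain}}
Consider any nonnegative function $q$ of the first $i-1$ coordinates such that $\int(q-P'_{i-1})_+\le(i-1)\eta$ for some $P'\in\mathcal P$. Fix one such $P'$, its partition, and a representative of each group. These choices depend only on $i$ and $q$.

Given $P\in\mathcal P$, we construct $q_0=1,q_1,\dots,q_k$ with $\int(q_i-P_i)_+\le i\eta$. Suppose $q_{i-1}$ has been constructed, and let $P'$ be the density fixed for it. Let $\tilde P$ represent the group of $P$, and put
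\[
\bar q=\min\{q_{i-1},P'_{i-1}\},\qquad q_i=\bar q\,\kappa_i^{\tilde P}.
\]
Then $(q_i-P_i)_+\le\bar q\,|\kappa_i^{\tilde P}-\kappa_i^P|+(\bar q-P_{i-1})_+\kappa_i^P$, whose integral is at most $i\eta$. Moreover $\int q_i\ge\int q_{i-1}-(i-1)\eta$. Thus
\[
\|P-q_k\|_1=2\int(q_k-P)_++1-\int q_k\le2k^2\eta .
\]
Given $q_{i-1}$ there are at most $N$ possibilities for $q_i$, so there are at most $N^k$ possibilities for $q_k$.\done

\begin{theorem}\label{entropy}
There is a set $\mathcal N\subset\F$ such that every $f\in\F$ is within $\Delta_\alpha$-distance $\epsilon$ of a member of $\mathcal N$, and
\[
\log|\mathcal N|\le\exp\big\{KM^2\alpha^{-5}\log^{17}(dM\rho/\epsilon)\big\}.
\]
\end{theorem}

\pf{Theorem \ref{entropy}}
We check the hypothesis of Lemma \ref{chain} for the laws of $U$. The conditional law of $Z_i$ given the earlier entries of $U$ is determined by at most $2^{\ell/2}$ cell probabilities. Each is $1-\alpha$ times a function of the kind in Lemma \ref{net}.

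The conditional density of $W_i$ is a mixture of $N(x,\sigma^2)$ densities with $|x|\le\rho$. Its mass outside $[-\rho-1,\rho+1]$ is at most $2^{-\ell}$. On that interval it is within $h/\sigma$ in $L^1$ of its histogram on at most $2^{\ell/2}$ bins of length at most $h$. The bin probabilities are again functions of the kind in Lemma \ref{net}.

Taking common refinements, we see that Lemma \ref{chain} applies with $k=2d$, $N=\exp\exp(KQ)$ and
\[
\eta=2h/\sigma+2\cdot2^{-\ell}+3\cdot2^{-\ell/2}\le3\epsilon/d^2 .
\]
So $\F$ splits into at most $\exp\exp(KQ)$ groups within which the laws of $Z$ are at $L^1$ distance at most $48\epsilon$.

Let $\bar f$ be the average of $f$ over products of cells. Then $\|f-\bar f\|_1\le e^{Mdh}-1\le\epsilon$, and $\Delta_\alpha(\bar f,\bar f')$ equals the $L^1$ distance between the two laws of $Z$. Each group therefore has $\Delta_\alpha$-diameter at most $50\epsilon$. Choose one member of each group, and replace $\epsilon$ by $\epsilon/50$.\done

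\section{Classification on Convex Sets}

Before using Theorem \ref{entropy}, we show that a small index is of no help when all covariates are observed. In this section $\phi_B$ is the rule (\ref{bayes}) with $S=\{1,\dots,d\}$.

\begin{theorem}\label{complete}
Let $d\ge K$, $A\ge K\sqrt{\log d}$ and $n\le e^{d/10}$. Every rule based on $n$ complete observations has excess error at least $1/30$ for some $p$ and some $\C_0,\C_1\in\mathcal K(d,A)$.
\end{theorem}

The proof removes random caps from a ball, following Nazarov (2003). We state the construction as a lemma because it is needed again in Section 4.

\begin{lemma}\label{caps}
Let $r\ge K$, and let $\mathcal B$ be the ball of radius $\sqrt r/2$ about the origin of $\R^r$. There is a random pair of convex bodies $\C_0,\C_1\subset\mathcal B$, always satisfying
\begin{equation}\label{good}
\mu(\C_y)\ge\mu(\mathcal B)/4,\qquad\int_{\partial\C_y}\|\mathbf n\|_\infty\le K\sqrt{\log r}\,\mu(\C_y),
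\end{equation}
with the following property. If $p=\mu(\C_1)/(\mu(\C_0)+\mu(\C_1))$, then every rule, possibly randomized, based on $n\le e^{r/10}$ complete observations has average excess error at least $1/30$.
\end{lemma}

\pf{Lemma \ref{caps}}
Let $\omega$ be uniform on the unit sphere and put $F(t)=P\{\omega_1>t\}$, so that $F(1/2)\le e^{-r/8}$. Take a uniform Poisson process on the sphere with total intensity $1/F(1/2)$. For each of its points $\omega$, remove from $\mathcal B$ the cap $\{x:\langle x,\omega\rangle>\sqrt r/4\}$. Let $\C_0,\C_1$ be independent copies of the resulting body.

A point $x$ with $|x|=t\sqrt r/2$ survives with probability
\[
\pi(x)=\exp\{-F(1/(2t))/F(1/2)\}\ge1/e .
\]
The density of $\omega_1$ at $s$ is proportional to $(1-s^2)^{(r-3)/2}$. The substitution $s\mapsto1-(1-2/r)(1-s)$ gives
\[
F(1/2+1/r)\ge(1-2/r)^{(r-1)/2}F(1/2)\ge F(1/2)/4 .
\]
Thus $\pi(x)\le e^{-1/4}$ when $t\ge1-1/r$, and these points fill at least half of $\mathcal B$. For $x$ uniform on $\mathcal B$ it follows that
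\begin{equation}\label{pi}
E[\pi(x)(1-\pi(x))]\ge1/12 .
\end{equation}

A cap occupies at most a fraction $F(1/2)$ of $\mathcal B$. So the expected number of caps of one process that contain both of two independent uniform points is at most $e^{-r/8}$. The covariance of the survival indicators of two points is at most the mean number of caps containing both. Hence $\Var(\mu(\C_y)/\mu(\mathcal B))\le e^{-r/8}$.

The surface area of $\C_y$ is at most that of $\mathcal B$, which is $2\sqrt r\mu(\mathcal B)$. By rotation invariance and (\ref{maxcoord}), $E\int_{\partial\C_y}\|\mathbf n\|_\infty\le2\sqrt{2\log(2r)}\,\mu(\mathcal B)$. The inequalities of Chebyshev and Markov now show that (\ref{good}) holds for both bodies with probability at least $0.99$.

With the stated $p$, the joint density of $(X,Y)$ is $I\{x\in\C_y\}/(\mu(\C_0)+\mu(\C_1))$. The excess error of a classifier $\phi$ is therefore at least half the probability, for $x$ uniform on $\mathcal B$, of the event
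\begin{equation}\label{mistake}
\{\phi(x)=0,\ x\in\C_1\setminus\C_0\}\cup\{\phi(x)=1,\ x\in\C_0\setminus\C_1\}.
\end{equation}
Generate the data by drawing pairs $(x_j,y_j)$ uniformly from $\mathcal B\times\{0,1\}$ and keeping those with $x_j\in\C_{y_j}$. Under (\ref{good}), the first $rn$ draws fail to produce $n$ observations with probability at most $4/r$. Up to this probability, the classifier depends on the Poisson processes only through the caps that contain one of $x_1,\dots,x_{rn}$.

Resample that part of each process independently. The new bodies have the original law and are independent of such a classifier. For them, (\ref{mistake}) has probability at least $1/12$ by (\ref{pi}). Resampling changes the membership of $x$ in one of the two bodies with probability at most $4rne^{-r/8}$. The expected excess error on the event (\ref{good}) is thus at least
\[
\tfrac12\big(\tfrac1{12}-0.01-4/r-4rne^{-r/8}\big)\ge\tfrac1{30}
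\]
for large $r$. Conditioning on (\ref{good}) completes the proof.\done

\pf{Theorem \ref{complete}}
By (\ref{good}), $f_{\C_y}\le4f_{\mathcal B}$. Hence a uniform point of $\C_y$ has second moment at most $1$ in every direction. Its coordinates have densities bounded by an absolute constant, so their variances are at least $c$. Taking $r=d$ gives $\C_0,\C_1\in\mathcal K(d,A)$, and Lemma \ref{caps} applies.\done

\section{Classification with Missing Covariates}

We allow the pattern to arise in two stages. First, each covariate is lost with probability $\alpha$, independently of the others and of $(X,Y)$. Let $S_0$ be the set that remains. Then $S\subset S_0$ is chosen with conditional probability $\kappa(S\mid S_0,X_S)$ given $(S_0,X,Y)$. The measurable function $\kappa\ge0$ is unknown, and satisfies $\sum_{S\subset S_0}\kappa(S\mid S_0,x_S)=1$ for all $S_0$ and $x$. We call this an \emph{$\alpha$-mechanism}. It includes independent missingness with unequal rates of at least $\alpha$, and it lets the second stage depend arbitrarily on the values that are recorded.

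Under an $\alpha$-mechanism, the conditional probability of the pattern $S$ given $(X,Y)$ has the form $\pi(S,X_S)$. With $p_1=p$ and $p_0=1-p$, the density of $(S,X_S,Y)$ is
\begin{equation}\label{joint}
p_y\,\pi(S,x_S)\,f_{\C_y,S}(x_S),
\end{equation}
so (\ref{bayes}) is the optimal classifier. Our rule $\phi_n$ minimizes the number of errors on the data over the classifiers
\begin{equation}\label{rule}
I\{\tilde p\,\tilde f_{1,S}(x_S)>(1-\tilde p)\tilde f_{0,S}(x_S)\},
\end{equation}
where $\tilde p$ ranges over a grid and $\tilde f_0,\tilde f_1$ range over a finite list of densities on $\R^d$. One pair of densities serves for all patterns, and the mechanism is never estimated.

\begin{theorem}\label{upper}Let $d\ge2$, $1\le A\le\sqrt d$, $0<\alpha<1$ and $0<\epsilon<1/2$. The grid and the list can be chosen, depending only on $d,A,\alpha,\epsilon$, so that $E\,L(\phi_n)-L(\phi_B)\le\epsilon$ for every $p$, every $\C_0,\C_1\in\mathcal K(d,A)$ and every $\alpha$-mechanism, provided that
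\[
\log n\ge KA^2\epsilon^{-2}\alpha^{-5}\log^{17}(d/\epsilon).
\]
\end{theorem}

The next lemma connects the index (\ref{index}) with the densities of Section 2.

\begin{lemma}\label{soft}
Let $\C\in\mathcal K(d,A)$ and $0<\epsilon\le1/40$. Put $M=A/\epsilon$ and $\rho=1+\sqrt{d/\epsilon}$, and let $V(x)$ be $M$ times the $\ell_1$ distance from $x$ to $\C$. There is a hyper-rectangle $\mathcal R\subset[-\rho,\rho]^d$, with endpoints in $(\epsilon/d^2)\mathbb Z$, such that the density $f$ proportional to $e^{-V}I_{\mathcal R}$ satisfies $\|f-f_\C\|_1\le10\epsilon$ and has covariance at most $64\Id$.
\end{lemma}

\pf{Lemma \ref{soft}}
Let $\mathcal R^*$ be the smallest hyper-rectangle containing $\C$, let $B_1$ be the unit $\ell_1$ ball, and put $v(t)=\mu((\C+tB_1)\cap\mathcal R^*)$. The mixed volume formula gives
\[
\mu(\C+tB_1)=\mu(\C)+t\int_{\partial\C}\|\mathbf n\|_\infty+O(t^2).
\]
Over each face of $\C$ with normal $\pm e_i$ there is a prism of height $t$ inside $\C+tB_1$ and outside $\mathcal R^*$. These prisms are disjoint, so $v(t)\le\mu(\C)(1+At)+O(t^2)$. By the Brunn--Minkowski inequality $\log v$ is concave. Hence $v(t)\le e^{At}\mu(\C)$ for all $t\ge0$, and
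\[
\int_{\mathcal R^*}e^{-V}=\int_0^\infty Me^{-Mt}v(t)\,dt\le\frac{\mu(\C)}{1-\epsilon}\le(1+2\epsilon)\mu(\C).
\]

Obtain $\mathcal R$ from $\mathcal R^*\cap[-\rho,\rho]^d$ by rounding the endpoints inward. The intersection removes at most a fraction $\epsilon$ of $\C$, by Chebyshev's inequality. A log-concave density on the line is bounded by the reciprocal of its standard deviation, so the rounding removes at most a fraction $2d(\epsilon/d^2)\sqrt d\le2\epsilon$. Thus $\|e^{-V}I_{\mathcal R}-I_\C\|_1\le5\epsilon\mu(\C)$, which gives $\|f-f_\C\|_1\le10\epsilon$.

In every direction, $f_\C$ gives mass at least $3/4$ to some slab of width $4$, and $f$ gives that slab mass at least $1/2$. The corresponding marginal of $f$ is log-concave with supremum at least $1/8$, so its variance is at most $64$.\done

\pf{Theorem \ref{upper}}
It is enough to obtain excess error $K\epsilon$ for $\epsilon\le1/40$. Lemma \ref{soft} involves at most $(d/\epsilon)^{Kd}$ hyper-rectangles. For each of them apply Theorem \ref{entropy}, after shrinking the covariates by the factor $8$, and take the union of the resulting sets. This gives a list $\mathcal N$ with
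\[
\log|\mathcal N|\le\exp\{KA^2\epsilon^{-2}\alpha^{-5}\log^{17}(d/\epsilon)\},
\]
such that for every $\C\in\mathcal K(d,A)$ some $\tilde f\in\mathcal N$ has $\Delta_\alpha(f_\C,\tilde f)\le11\epsilon$. Let the grid consist of the multiples of $\epsilon$ in $[0,1]$.

Choose such densities $\tilde f_y$ for $\C_y$, and a grid point with $|\tilde p-p|\le\epsilon$. The second stage of the mechanism is a Markov kernel applied to $(S_0,X_{S_0})$. Therefore
\[
\sum_S\int\pi(S,x_S)\,|f_{\C_y,S}-\tilde f_{y,S}|\,dx_S\le\Delta_\alpha(f_{\C_y},\tilde f_y)\le11\epsilon .
\]
Put $\tilde p_1=\tilde p$ and $\tilde p_0=1-\tilde p$. Wherever (\ref{rule}) differs from $\phi_B$,
\[
|p_1f_{\C_1,S}-p_0f_{\C_0,S}|\le\sum_y|p_yf_{\C_y,S}-\tilde p_y\tilde f_{y,S}|.
\]
By (\ref{joint}), this classifier has excess error at most $13\epsilon$.

There are $N\le2|\mathcal N|^2/\epsilon$ classifiers of the form (\ref{rule}). By Hoeffding's inequality, the expected error of the empirical minimizer exceeds that of the best of them by at most $\sqrt{2\log(2N)/n}$. This is at most $\epsilon$ for the stated $n$.\done

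The square of the index in Theorem \ref{upper} cannot be replaced by a smaller power.

\begin{theorem}\label{lower}
Let $d\ge K$ and $K\log d\le A\le\sqrt d$. Suppose that each covariate is missing independently with probability $\alpha\le1/2$. If $\log n\le cA^2/\log^2d$, then every rule has excess error at least $1/60$ for some $p$ and some $\C_0,\C_1\in\mathcal K(d,A)$.
\end{theorem}

\pf{Theorem \ref{lower}}
We take a hard problem in a lower dimension and record each of its covariates several times, with a small error. Put $k=\lceil3\log d\rceil$ and $r=\lfloor c_1A^2/\log^2d\rfloor$, where $c_1$ is a small absolute constant. Then $kr\le d$, and $r$ is large enough for Lemma \ref{caps} when $K$ is large. Let $\C_0',\C_1'\subset\mathcal B\subset\R^r$ and $p$ be given by that lemma.

Define an isometry $T:\R^r\to\R^{kr}$ by $(Tu)_{j,l}=u_j/\sqrt k$ for $j\le r$ and $l\le k$. The orthogonal complement of its range has dimension $m=(k-1)r$. Let $\mathcal D$ be the centered ball of radius $\tau\sqrt m$ in this complement, where $\tau=10^{-3}/\sqrt{kr}$. Set
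\[
\C_y=(T\C_y'+\mathcal D)\times[-1,1]^{d-kr}.
\]
The moment bounds in the proof of Theorem \ref{complete} show that $\C_y$ is standardized, the coordinate variances being at least $c/k\ge1/d$. The body is an orthogonal product, so the contributions of its factors to (\ref{index}) add. The cube contributes nothing. Each coordinate of a uniform unit vector in an $m$-dimensional subspace is sub-Gaussian with variance parameter $1/m$. Hence
\[
A(\C_y)\le K\sqrt{\log r}+\frac m{\tau\sqrt m}\sqrt{\frac{2\log(2d)}m}\le K\sqrt r\log d\le A
\]
if $c_1$ is small enough. Thus $\C_y\in\mathcal K(d,A)$.

The first $kr$ covariates are $Tu+\zeta$. Given $Y=y$, the vector $u$ is uniform on $\C_y'$, while $\zeta$ and the remaining covariates are independent of $(u,Y)$. Let $L'$ be the Bayes error for predicting $Y$ from $u$. It is attained by $I\{u\in\C_1'\}$. Incomplete observations from $\C_0,\C_1$ can be simulated from complete observations from $\C_0',\C_1'$. By Lemma \ref{caps}, for $n\le e^{r/10}$ the error of any rule exceeds $L'$ by at least $1/30$ on average. It remains to prove that $L(\phi_B)\le L'+1/60$.

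Except with probability $r2^{-k}\le1/d$, some copy $(j,l_j)$ of each $j\le r$ is observed. In that case we know $u+e$, where $e_j=\sqrt k\,\zeta_{j,l_j}$. Given the pattern, $e$ is independent of $u$, and $E|\langle e,\mathbf n\rangle|\le\sqrt k\,\tau$ for every unit vector $\mathbf n$. The density of $u$ is at most $4/\mu(\mathcal B)$, and the surface area of $\C_1'$ is at most $2\sqrt r\mu(\mathcal B)$. The symmetric difference of $\C_1'$ and $\C_1'-e$ has volume at most $\int_{\partial\C_1'}|\langle e,\mathbf n\rangle|$. Consequently
\[
P\big\{I\{u+e\in\C_1'\}\ne I\{u\in\C_1'\}\big\}\le8\sqrt{kr}\,\tau=0.008 .
\]
The classifier $I\{u+e\in\C_1'\}$ thus has error at most $L'+0.008+1/d\le L'+1/60$.\done

Theorems \ref{complete}, \ref{upper} and \ref{lower} give (\ref{main0}) and (\ref{main1}). They concern sample size only: the list in (\ref{rule}) comes from a covering argument, and no efficient algorithm is claimed. The dependence on $\alpha$, $\epsilon$ and $\log d$ has not been optimized.

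\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alev, V. L. and Lau, L. C. (2020). Improved analysis of higher order random walks and applications. \emph{Proc. STOC}.

Arnese, M. and Lacker, D. (2026). Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Ayme, A., Boyer, C., Dieuleveut, A. and Scornet, E. (2022). Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.

Barthe, F. and Cordero-Erausquin, D. (2013). Invariances in variance estimates. \emph{Proc. London Math. Soc.} 106.

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

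Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214.

Demirdjian, L. and Mojirsheibani, M. (2018). Classification on convex sets in the presence of missing covariates. arXiv:1805.00450.

Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

Gatmiry, K., Kelner, J. and Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

Goyal, N. and Rademacher, L. (2009). Learning convex bodies is hard. arXiv:0904.1227.

Hazan, E., Livni, R. and Mansour, Y. (2015). Classification with low rank and missing data. arXiv:1501.03273.

Kaufman, T. and Oppenheim, I. (2020). High order random walks: beyond spectral gap. \emph{Combinatorica} 40.

Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354.

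Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}.

Klartag, B. and Lehec, J. (2022). Bourgain's slicing problem and KLS isoperimetry up to polylog. \emph{Geom. Funct. Anal.} 32.

Klartag, B. and Lehec, J. (2024). Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324.

Klartag, B. and Putterman, E. (2023). Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.} 32.

Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

Li, S. and Zadik, I. (2026). Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831.

Mikulincer, D. and Shenfeld, Y. (2024). The Brownian transport map. \emph{Probab. Theory Related Fields} 190.

Mojirsheibani, M. and Montazeri, Z. (2007). Statistical classification with missing covariates. \emph{J. R. Stat. Soc. Ser. B} 69.

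Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807.

Reyero Lobo, A., Ayme, A., Boyer, C. and Scornet, E. (2024). A primer on linear classification with missing data. arXiv:2405.09196.

Sell, T., Berrett, T. B. and Cannings, T. I. (2023). Nonparametric classification with missing data. arXiv:2305.11672.
}

\end{document}
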